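# Generalized Temporal Difference Learning Without a Bounded Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Pan, Wen, Xiao and Torr fit generalized linear models by temporal difference (TD) learning. They prove that a projected version of their algorithm converges if $\gamma<1/L^2$, where $L$ is the bi-Lipschitz constant of the inverse link. For the exponential and sigmoid links, this bound is exponentially small in the range of the logits.

**Objectives:** We determine when the discount bound and the projection can be removed.

**Methods:** We replace Euclidean contraction by Lyapunov functions adapted to the link. A level-crossing inequality handles arbitrary links.

**Results:** Consider Poisson regression with the uniform transition matrix and an intercept feature of value $b$. The unprojected algorithm converges globally if $\gamma<2b/(1+b)$. This threshold is sharp, does not involve the labels, and can be brought arbitrarily close to 1 by rescaling the features. For logistic regression with overlapping classes and a positive transition matrix, it converges globally for every $\gamma<1$ once the label smoothing is small enough. Both results hold on a single trajectory, with an $O(1/t)$ rate on an event of high probability. For every link and every $\gamma<1$, a fixed point exists without projection. With an intercept and uniform transitions, it is always unique exactly when the link is affine or exponential.

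**Conclusions:** The bound $1/L^2$ is optimal over all links, but it does not govern the links used for counts and class labels.

## 1 Introduction

Pan et al. [1] treat the points of a supervised dataset as states of a Markov reward process and learn by bootstrapping in logit space. Their main theorem says that the projected expected update is a contraction when $\gamma<1/L^2$. From it they derive an $O(1/\sqrt T)$ rate for independent transitions. For the identity link $L=1$, and this is the classical theory of linear TD [2, 3]. For the sigmoid, the hypothesis forces $\gamma<1/16$, and it forces $\gamma<e^{-2B}$ if the logits range over $[-B,B]$. The experiments in [1] use discounts as large as $0.9$.

General results on nonlinear TD do not close this gap. Asadi et al. [4] require the strong convexity of the loss to exceed its sensitivity to the target parameter, which is again a ratio of slopes. Van der Werf et al. [5] give a stochastic contraction framework of the same nature. Chen et al. [6] and Kotsalis et al. [7] obtain fast rates under Markovian noise, but they assume a Lipschitz mean field that is strongly monotone at the solution. Without projection, the Poisson field is not Lipschitz and the logistic field is bounded, so neither qualifies. To our knowledge, no later work relaxes the discount bound for this algorithm.

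Our main results, Theorems 4.3 and 4.4, remove both $L$ and the projection for Poisson and logistic regression. They cover the default transition matrix of [1] and the single-trajectory sampling that its algorithm uses. Section 3 treats arbitrary links. It improves the rates of [1] under a weaker hypothesis and proves stability for every $\gamma<1$. Section 5 shows that a convergence theorem for all links and all discounts is impossible. Proofs are in Appendix A.

## 2 Background

### 2.1 Generalized TD Learning

Each point $s\in\{1,\dots,n\}$ has a feature vector $x(s)\in\mathbb R^d$ and a label $y(s)$ in the range of the inverse link $f$. Write $u(s)=f^{-1}(y(s))$. The user chooses an irreducible transition matrix $P$, with stationary distribution $D$, and a discount $\gamma\in(0,1)$. The default in [1] is the *uniform* matrix, whose entries all equal $1/n$.

Expectations over the data refer to $s\sim D$ and $s'\sim P(\cdot|s)$, so $s$ and $s'$ have the same law. A prime on a function of the state means evaluation at $s'$. For a parameter $w$, put
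$$z=x^\top w,\qquad r=u-\gamma u',\qquad z_{td}=r+\gamma z',\qquad \delta=f(z_{td})-f(z).$$
Let $g(w;s,s')=\delta x$ and $\bar g(w)=\mathbb E\,g(w;s,s')$. Let $\Pi$ be the projection onto a nonempty closed convex set $\mathcal W$. We study three updates.

- The **expected update** is $w_{t+1}=\Pi(w_t+\alpha\bar g(w_t))$.
- The **i.i.d. update** is $w_{t+1}=\Pi(w_t+\alpha_tg(w_t;s_t,s_t'))$, with independent stationary transitions.
- The **trajectory update** is $w_{t+1}=w_t+\alpha_tg(w_t;s_t,s_{t+1})$, where $(s_t)$ is one path of the chain from any initial state. This is Algorithm 1 of [1]. We take $\alpha_t=A/(t+t_0)$ with $A>0$ and $t_0\ge1$.

A point $w^*\in\mathcal W$ is fixed by the expected update exactly when
$$\langle w-w^*,\bar g(w^*)\rangle\le0\quad\text{for all }w\in\mathcal W.\tag{1}$$
For an interior point this means $\bar g(w^*)=0$.

### 2.2 The Known Guarantee

Let $\omega$ be the smallest eigenvalue of $\mathbb E[xx^\top]$. Suppose that $\mathcal W$ is compact, that $1/L\le f'\le L$ at the predictions, and that $f'\le L$ at the targets. If $\gamma L^2<1$, then [1, Section 5] gives a unique fixed point and, for a suitable step size,
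$$\|w_T-w^*\|^2\le\exp\Big(-T\omega\frac{(1-\gamma L^2)^2}{4L^4}\Big)\|w_0-w^*\|^2.\tag{2}$$
(The text of [1] calls $\omega$ the largest eigenvalue, but its argument needs the smallest.) Its $O(1/\sqrt T)$ bound for the i.i.d. update requires $T\ge64L^6/(1-\gamma L^2)^2$.

## 3 Convergence Analysis: General Links

The following two assumptions, taken from [1], hold throughout.

**Assumption 3.1 (Features).** $\|x(s)\|\le1$ for all $s$, and $\omega>0$.

**Assumption 3.2 (Link).** The function $f$ is strictly increasing and differentiable on $\mathbb R$, and $f'$ is bounded on bounded sets.

### 3.1 Contraction and Convergence Rates

This subsection also allows vector logits. Then $w$ is a $k\times d$ matrix with the Frobenius norm, $z=wx$, and $g=\delta x^\top$. The link is the gradient of a $C^2$ convex function, and bounds on $f'$ refer to its eigenvalues.

The slopes at the predictions and at the targets play different roles, so we bound them separately.

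**Assumption 3.3 (Slopes).** For all $w\in\mathcal W$ and all possible transitions, $0<m\le f'(z)\le M$ and $f'(z_{td})\le M_{td}$. Moreover, $\theta:=\gamma M_{td}/m<1$.

Put $\mu=m(1-\theta^2)$. The next lemma extends the standard cocoercivity inequality for convex gradients to a moving target.

**Lemma 3.4.** *Under Assumption 3.3, let $w^A,w^B\in\mathcal W$, $v=z^A-z^B$ and $\xi=\delta^B-\delta^A$. Then*
$$\langle w^A-w^B,\bar g(w^B)-\bar g(w^A)\rangle\ \ge\ \frac{\mathbb E|\xi|^2}{M+m}+\frac\mu2\,\mathbb E|v|^2 .$$

**Theorem 3.5 (Contraction and Rates).** *Under Assumption 3.3 there is a unique fixed point $w^*\in\mathcal W$. Let $w_0\in\mathcal W$, $E_0=\|w_0-w^*\|^2$ and $\sigma_*^2=\mathbb E\|g(w^*)\|^2$.*

1. *For $\alpha\le2/(M+m)$, the expected update is a contraction and $\|w_T-w^*\|^2\le e^{-\alpha\mu\omega T}E_0$.*
2. *For the i.i.d. update with $\alpha_t=1/\sqrt T$ and $T\ge(M+m)^2$, the average $\bar z_T$ of the first $T$ predictions satisfies*
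$$\mathbb E|\bar z_T-z^*|^2\le\frac{E_0+2\sigma_*^2}{\mu\sqrt T}.$$
3. *For the i.i.d. update with $t_0=2(M+m)/(\mu\omega)$ and $\alpha_t=2/(\mu\omega(t+t_0))$,*
$$\mathbb E\|w_t-w^*\|^2\le\frac{\max\{t_0E_0,\ 8\sigma_*^2/(\mu\omega)^2\}}{t+t_0}.$$

**Remark.** The setting of [1] is $m=1/L$ and $M=M_{td}=L$. With $\alpha=1/L$, the exponent in (2) is multiplied by at least $4L^2/(1-\gamma L^2)$. Part 2 needs only $T\ge4L^2$. The condition $\theta<1$ is of the type used in [4].

### 3.2 Stability for Every Discount Factor

We return to scalar logits and drop Assumption 3.3.

**Theorem 3.6 (Stability).** *For every $\gamma<1$ there is $\rho>0$ such that $\langle w,\bar g(w)\rangle<0$ whenever $\|w\|\ge\rho$. Consequently $\bar g$ has a zero in $\mathbb R^d$. If $f$ is Lipschitz, the trajectory update is almost surely bounded.*

The proof writes $f$ as a mixture of step functions and uses stationarity at each level. This is in the spirit of the rearrangement inequalities of Willems and Brockett [8].

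## 4 Convergence Analysis: Counts and Class Labels

**Definition 4.1.** Generalized TD *converges globally* to $w^*$ if $w^*$ is the only zero of $\bar g$ and the following hold for $\mathcal W=\mathbb R^d$ and every $w_0$.

1. There are $\bar\alpha,c,C>0$ such that the expected update satisfies $\|w_t-w^*\|^2\le Ce^{-c\alpha t}$ for all $0<\alpha\le\bar\alpha$.
2. For every sufficiently large $A$ there is $c>0$ with the following property. For all sufficiently large $t_0$, the trajectory update converges to $w^*$ on an event $\mathcal E$ of probability at least $1-e^{-ct_0}$, and $\mathbb E[\|w_t-w^*\|^2\mathbf 1_{\mathcal E}]=O(1/t)$.

All constants may depend on the problem and on $w_0$.

Write $\dot V=\langle\nabla V,\bar g\rangle$. The following criterion uses the standard Poisson-equation method [9].

**Lemma 4.2.** *Let $\bar g(w^*)=0$. Let $V$ have a locally Lipschitz gradient, with $V(w^*)=0$ and $V(w)\to\infty$ as $\|w\|\to\infty$. Suppose that on each bounded set there is $c>0$ with*
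$$V(w)\ge c\|w-w^*\|^2,\qquad \dot V(w)\le-c\|w-w^*\|^2.\tag{3}$$
*Then generalized TD converges globally to $w^*$.*

*Suppose also that $f$ and $\nabla V$ are Lipschitz and that $1+\|w\|^2\le C(1+V(w))$. Then the trajectory update converges almost surely for all $A$ and $t_0$.*

### 4.1 Poisson Regression

Let $f=\exp$, so that the labels are positive. The model has an *intercept* if some $a\in\mathbb R^d$ satisfies $x(s)^\top a=1$ for all $s$. Put $b=1/\|a\|\in(0,1]$. If one feature coordinate is constant and positive, then $b$ is its value.

Let $\hat w$ minimize the ordinary Poisson loss $\mathcal L(w)=\mathbb E[e^z-yz]$, and put $\hat y=\exp(x^\top\hat w)$.

**Theorem 4.3 (Poisson Regression).** *Suppose that the model has an intercept and that $P$ is uniform.*

1. *For every $\gamma<1$, the only zero of $\bar g$ is*
$$w^*=\hat w+\frac{\log\mathbb E[(\hat y/y)^\gamma]}{1-\gamma}\,a.$$
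2. *If $\gamma<2b/(1+b)$, generalized TD converges globally to $w^*$.*
3. *For every $b\in(0,1)$ and $\gamma>2b/(1+b)$, there is a dataset with $d=2$ and integer labels on which $w^*$ is a repelling fixed point of the expected update for every $\alpha>0$.*

**Remark.** Given raw features with $\|\tilde x\|\le1$, use $x=(b,\sqrt{1-b^2}\,\tilde x)$. The choice $b=1/\sqrt2$ admits every $\gamma\le0.82$, whatever the labels. Any prescribed $\gamma<1$ is admitted by taking $b>\gamma/(2-\gamma)$, and this rescaling does not change the limiting predictions. By comparison, [1] needs $\gamma$ to be below the ratio of the smallest to the largest predicted mean over $\mathcal W$. Kobeissi and Berthier [10] also scale the constant feature in linear TD, for a different purpose.

Part 1 also shows that bootstrapping here only multiplies the maximum likelihood predictions by a common factor.

### 4.2 Logistic Regression

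Let $f=\sigma$ be the sigmoid and let $\ell(s)\in\{-1,1\}$ be the class of $s$. As in [1], the labels are smoothed to $\varepsilon$ and $1-\varepsilon$. Thus $u=R\ell$ with $R=\log\frac{1-\varepsilon}{\varepsilon}$. Define
$$\beta=\min_{s,s'}\frac{P(s'|s)}{D(s')},\qquad \nu=\min_{\|w\|=1}\mathbb E\big[(-\ell\,x^\top w)_+\big].$$
We have $\beta>0$ when $P$ has positive entries, and $\beta=1$ when it is uniform. The condition $\nu>0$ says that the classes overlap. It is the usual condition for a unique maximum likelihood estimate $\hat w$ to exist for the unsmoothed labels [11].

**Theorem 4.4 (Logistic Regression).** *Suppose that $\beta\nu>0$ and*
$$(1-\gamma)R\ \ge\ 3+\frac1{\beta\nu}.\tag{4}$$
*Then generalized TD converges globally to a point $w^*$. The trajectory update converges to $w^*$ almost surely for all $w_0$, $A$ and $t_0$. Moreover,*
$$\|w^*-\hat w\|\le\frac4\omega\exp\Big(\frac1{\beta\nu}-(1-\gamma)R\Big).$$

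For every $\gamma<1$, condition (4) holds once $\varepsilon$ is small enough. The last bound is consistent with the observation in [1] that bootstrapping barely changes classification accuracy.

If the projection is kept, neither overlap nor positivity of $P$ is needed, and we can also treat the softmax link. For $K$ classes, logits lie in the subspace of $\mathbb R^K$ with coordinate sum zero. The label logit exceeds the other coordinates by $R$ at the true class, and those other coordinates are equal.

**Corollary 4.5 (Projected Classification).** *Let $P$ be irreducible. Theorem 3.5 applies with $\theta\le\gamma$ in each of the following cases.*

1. *The link is the sigmoid, $|z|\le B$ on $\mathcal W$, and $(1-\gamma)R\ge(1+\gamma)B+\log4$.*
2. *The link is the softmax, $\max_{i,j}(z_i-z_j)\le B$ on $\mathcal W$, and $(1-\gamma)R\ge(1+\gamma)B+\log(2K^2)$.*

Take the smoothing $\varepsilon=10^{-15}$ used in [1], and $B=5$. Case 1 admits $\gamma\le0.71$, whereas $1/L^2<5\times10^{-5}$.

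## 5 Limits for Other Links

The hypothesis of [1] cannot be weakened if only $L$ is known.

**Proposition 5.1.** *Let $L>1$ and $\gamma>1/L^2$. There are a link with $1/L\le f'\le L$ and a two-point dataset with $x\equiv1$ and uniform $P$ that have the following property. The expected update has at least three fixed points on every compact interval containing $0$ in its interior.*

The uniqueness in Theorem 4.3 in fact characterizes the affine and exponential links.

**Theorem 5.2 (Links with a Unique Fixed Point).** *Let $f\in C^2(\mathbb R)$ with $f'>0$, and consider models with an intercept and uniform $P$. The field $\bar g$ has exactly one zero for every dataset and every $\gamma<1$ if and only if $f$ is affine or $f(z)=c_0+c_1e^{\lambda z}$.*

*For any other such link and every $\gamma$ sufficiently close to $1$, some three-point dataset gives at least three zeros.*

In particular, Theorem 4.4 cannot be extended to arbitrary soft labels.

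## 6 Conclusion

The bound $\gamma<1/L^2$ is needed for uniqueness over all links, but it is not needed for existence or stability. For Poisson regression it is replaced by a sharp threshold that the user controls through feature scaling. For classification it disappears as the label smoothing tends to zero.

**Future work and limitations.** Theorem 4.3 needs an intercept and uniform transitions, and its stochastic guarantee holds with high probability rather than almost surely. The constants in Definition 4.1 are not explicit. We do not claim that (4) is sharp. Global convergence of unprojected softmax TD remains open. All results concern linear logits, and we report no experiments.

## A Proofs

We use two standard facts. The first is the Robbins–Siegmund theorem [12]. If $X_t,Y_t\ge0$ are adapted and
$$\mathbb E_tX_{t+1}\le(1+a_t)X_t-Y_t+b_t$$
with summable $a_t,b_t\ge0$, then almost surely $X_t$ converges and $\sum_tY_t<\infty$.

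The second is an induction. For $t_0\ge2$ and $e_t\ge0$,
$$e_{t+1}\le\Big(1-\frac2{t+t_0}\Big)e_t+\frac{C}{(t+t_0)^2}\ \text{ for all }t\quad\Longrightarrow\quad e_t\le\frac{\max\{t_0e_0,C\}}{t+t_0}.\tag{5}$$
The inductive step is $(k-1)/k^2\le1/(k+1)$ with $k=t+t_0$.

### A.1 Proof for Lemma 3.4 and Theorem 3.5

Since $\mathcal W$ is convex, $f(z^A)-f(z^B)=Jv$ for a symmetric $J$ with $mI\preceq J\preceq MI$. Likewise $f(z^A_{td})-f(z^B_{td})=mq$ with $|q|\le\theta|v'|$. Hence $\xi=(J-mI)v+m(v-q)$, and
$$\langle v,\xi\rangle=S+\tfrac m2\big(|v|^2-|q|^2\big),\qquad S:=v^\top(J-mI)v+\tfrac m2|v-q|^2.$$
By Cauchy–Schwarz,
$$|\xi|\le\sqrt{M-m}\,\sqrt{v^\top(J-mI)v}+\sqrt{2m}\,\sqrt{\tfrac m2|v-q|^2}\le\sqrt{(M+m)S}.$$
Take expectations and use $\mathbb E|v'|^2=\mathbb E|v|^2$. The left side of the lemma is $\mathbb E\langle v,\xi\rangle$, so the lemma follows.

The projection is nonexpansive, and $\|\bar g(w^A)-\bar g(w^B)\|^2\le\mathbb E|\xi|^2$. For $\alpha\le2/(M+m)$, one expected update therefore reduces $\|w^A-w^B\|^2$ by at least
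$$\alpha\mu\,\mathbb E|v|^2\ge\alpha\mu\omega\|w^A-w^B\|^2.$$
Banach's theorem gives the unique fixed point and part 1.

For the i.i.d. update, take $w^A=w_t$ and $w^B=w^*$. Use (1) and $\|g(w_t)\|^2\le2\|g(w^*)\|^2+2|\xi|^2$. For $\alpha_t\le1/(M+m)$, the lemma gives
$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-\alpha_t\mu\,\mathbb E|z_t-z^*|^2+2\alpha_t^2\sigma_*^2.$$
Summation and Jensen's inequality give part 2. Part 3 follows from (5). ∎

### A.2 Proof for Lemma 4.2

Because $\nabla V(w^*)=0$, we have $V\le C\|w-w^*\|^2$ on bounded sets. Also, (3) excludes other zeros of $\bar g$. Let $\mathcal K=\{V\le V(w_0)+2\}$, and let $\mathcal K'$ be a ball containing all points within distance 3 of $\mathcal K$.

**Expected update.** For $w\in\mathcal K$ and small $\alpha$,
$$V(w+\alpha\bar g(w))\le V(w)+\alpha\dot V(w)+C\alpha^2\|w-w^*\|^2\le(1-c\alpha)V(w).$$
The iterates stay in $\mathcal K$ and converge at the stated rate.

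**A drift inequality.** Let $\tilde g(w,s)=\sum_{s'}P(s'|s)g(w;s,s')$, and define
$$G(w,\cdot)=(I-P+\mathbf 1D^\top)^{-1}\tilde g(w,\cdot).$$
The inverse exists by irreducibility. We have $G-PG=\tilde g-\bar g$, and $G$ is locally Lipschitz in $w$.

Put $\tilde w_t=w_t+\alpha_tG(w_t,s_t)$. Since $|\alpha_{t+1}-\alpha_t|\le\alpha_t^2/A$,
$$\tilde w_{t+1}-\tilde w_t=\alpha_t\big[g(w_t;s_t,s_{t+1})+G(w_t,s_{t+1})-G(w_t,s_t)\big]+O(\alpha_t^2).$$
The bracket has conditional mean $\bar g(w_t)=\bar g(\tilde w_t)+O(\alpha_t)$. A Taylor expansion gives
$$\mathbb E_tV(\tilde w_{t+1})\le V(\tilde w_t)+\alpha_t\dot V(\tilde w_t)+C_t\alpha_t^2.\tag{6}$$
Here $C_t$ is bounded by a constant while $w_t,w_{t+1},\tilde w_t,\tilde w_{t+1}$ lie in a fixed ball. The derivation of (6) uses only the smoothness of $V$.

If $f$ and $\nabla V$ are globally Lipschitz, then $g$, $G$ and $\nabla V$ grow at most linearly. For all large $t$ we also have $1+\|w_t\|\le C(1+\|\tilde w_t\|)$. In this case (6) holds for all large $t$ with $C_t\le C(1+\|\tilde w_t\|^2)$.

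**Localization.** Let $\tau$ be the first time at which $\tilde w_t\notin\mathcal K$. Take $t_0$ large enough that $\alpha_0\|g\|\le1$ and $\alpha_0\|G\|\le1$ on $\mathcal K'$. By induction, $w_t$ and $\tilde w_t$ lie in $\mathcal K'$ for $t\le\tau$.

By (6), $V(\tilde w_{t\wedge\tau})$ is at most $V(\tilde w_0)+C\sum_j\alpha_j^2$ plus a martingale with increments $O(\alpha_t)$. We have $\sum_j\alpha_j^2\le2A^2/t_0$, so for large $t_0$ the first two terms total at most $V(w_0)+1$. The maximal Azuma–Hoeffding inequality gives $\Pr(\tau<\infty)\le e^{-ct_0}$. Set $\mathcal E=\{\tau=\infty\}$.

On $\mathcal K$ we have $\dot V\le-c_0V$, with $c_0$ independent of $A$. For $A\ge2/c_0$, the sequence $e_t=\mathbb E[V(\tilde w_t)\mathbf 1_{\tau>t}]$ satisfies the hypothesis of (5). Together with $\|w_t-\tilde w_t\|=O(\alpha_t)$, this gives the rate.

Robbins–Siegmund applied to the stopped process shows that, almost surely on $\mathcal E$, $V(\tilde w_t)$ converges and $\sum_t\alpha_tV(\tilde w_t)<\infty$. The limit is therefore zero.

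**Almost sure convergence.** Under the additional hypotheses, (6) holds for all large $t$ with $C_t\le C(1+V(\tilde w_t))$. Hence $V(\tilde w_t)$ converges, the path is bounded, and $\sum_t\alpha_t|\dot V(\tilde w_t)|<\infty$. By (3), a subsequence tends to $w^*$. So $V(\tilde w_t)\to0$ and $w_t\to w^*$. ∎

### A.3 Proof for Theorem 3.6

Put $C=1+\max|r|/(1-\gamma)$ and $I_\tau=\mathbf 1\{z_{td}>\tau\}-\mathbf 1\{z>\tau\}$. Then
$$\delta=\int I_\tau f'(\tau)\,d\tau,\qquad zI_\tau=-|z-\tau|\,|I_\tau|+\tau I_\tau.$$
If $\tau\ge C$, then $z_{td}>\tau$ implies $z'>\tau$, so stationarity gives $\mathbb EI_\tau\le0$. If $\tau\le-C$, then $z'>\tau$ implies $z_{td}>\tau$, so $\mathbb EI_\tau\ge0$. In both cases $\tau\,\mathbb EI_\tau\le0$. Therefore
$$\langle w,\bar g(w)\rangle\le-\mathbb E\,\mathcal B+C\int_{-C}^C\mathbb E|I_\tau|\,f'(\tau)\,d\tau,\qquad \mathcal B:=\int_{z_{td}}^z(z-\tau)f'(\tau)\,d\tau.\tag{7}$$
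Here $\mathcal B\ge0$, strictly unless $z=z_{td}$. The last term of the bound is at most $C(f(C)-f(-C))$.

Suppose that $\|w_k\|\to\infty$ and $\langle w_k,\bar g(w_k)\rangle\ge0$. Pass to a subsequence along which every $z(s)$ converges in $[-\infty,\infty]$. Since $\omega>0$, some limit is infinite. By symmetry, assume that the set $S_+$ of states with limit $+\infty$ is nonempty.

- If $S_+$ contains every state, then eventually $I_\tau=0$ for all $|\tau|\le C$. At a state maximizing $z$ we have $z_{td}<z$. So the right side of (7) is negative.
- Otherwise, irreducibility gives a transition out of $S_+$. On it, $z\to\infty$ while $z_{td}\le N$ for some constant $N$. Thus $\mathcal B\ge(z-N-1)(f(N+1)-f(N))\to\infty$, and the right side of (7) tends to $-\infty$.

Both cases are contradictions, which proves the first claim.

Brouwer's theorem gives a fixed point $w^*$ of the expected update projected onto the ball of radius $\rho$. Taking $w=0$ in (1) gives $\langle w^*,\bar g(w^*)\rangle\ge0$. So $w^*$ is interior and $\bar g(w^*)=0$.

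Finally, $V=(\|w\|-\rho)_+^2$ has a Lipschitz gradient and satisfies $\dot V\le0$. For Lipschitz $f$, the global form of (6) and Robbins–Siegmund give boundedness. ∎

### A.4 Proof for Theorem 4.3

**Part 1.** The loss $\mathcal L$ is coercive and has a positive definite Hessian, since $y>0$ and $\omega>0$. Define
$$\phi(w)=\log\mathbb E\big[y^{-\gamma}e^{\gamma z}\big],\qquad \Psi(w)=w-\phi(w)a.$$
Then $\phi(w+ta)=\phi(w)+\gamma t$. Also $\nabla\phi(w)=\gamma\bar x_w$, where $\bar x_w$ is a convex combination of the features. In particular $\|\bar x_w\|\le1$ and $a^\top\bar x_w=1$.

The map $\Psi$ has inverse $v\mapsto v+\phi(v)a/(1-\gamma)$. Both maps are smooth and Lipschitz. Since $s'$ is independent of $s$,
$$\bar g(w)=e^{\phi(w)}\mathbb E[yx]-\mathbb E[e^zx]=-e^{\phi(w)}\nabla\mathcal L(\Psi(w)).$$
The only zero is therefore $\Psi^{-1}(\hat w)$, which is the stated point.

**Part 2.** Let $V(w)=\mathcal L(\Psi(w))-\mathcal L(\hat w)$ and $h=\nabla\mathcal L(\Psi(w))$. The Jacobian of $\Psi$ is $I-\gamma a\bar x_w^\top$, so
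$$\dot V=-e^{\phi}\big(\|h\|^2-\gamma(h^\top a)(\bar x_w^\top h)\big).$$
The eigenvalues of the symmetric part of $a\bar x_w^\top$ are at most
$$\tfrac12\big(a^\top\bar x_w+\|a\|\,\|\bar x_w\|\big)\le\frac{1+b}{2b}.$$
Hence
$$\dot V\le-e^{\phi}\Big(1-\gamma\frac{1+b}{2b}\Big)\|h\|^2.$$
On bounded sets, $\mathcal L$ is strongly convex and $e^\phi$ is bounded away from zero. Since $\Psi$ is bi-Lipschitz, $V$ is coercive and satisfies (3). Lemma 4.2 applies.

**Part 3.** Let $x_1=(b,\frac\gamma2\sqrt{1-b^2})$ and $x_2=(b,\sqrt{1-b^2})$. Take one point with feature $x_1$ and label $Y$, and $n-1$ points with feature $x_2$ and label 1. The two features are linearly independent, so the data can be fitted exactly, and the exact fit is $w^*$.

With $\bar x=\mathbb Ex$ and $H=\mathbb E[yxx^\top]$,
$$\nabla\bar g(w^*)=\mathbb E[yx(\gamma\bar x-x)^\top]=-H(I-\gamma a\bar x^\top).$$
Its determinant is $(1-\gamma)\det H>0$. Its trace is $\mathbb E[y\,x^\top(\gamma\bar x-x)]$. The hypothesis on $\gamma$ gives
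$$x_1^\top(\gamma x_2-x_1)=\tfrac14\big(\gamma^2-b^2(2-\gamma)^2\big)>0.$$
Choose $n$ so large that $x_1^\top(\gamma\bar x-x_1)>0$. Then choose an integer $Y$ so large that the trace is positive. Both eigenvalues now have positive real part. So both eigenvalues of $I+\alpha\nabla\bar g(w^*)$ have modulus greater than 1 for every $\alpha>0$. ∎

### A.5 Proof for Theorem 4.4

Put $\Lambda=(1-\gamma)R$ and $\rho=1/(2\beta\nu)$, so that (4) reads $\Lambda\ge2\rho+3$. On every transition,
$$\ell z_{td}\ge\Lambda-\gamma|z'|\ge\Lambda-|z'|.\tag{8}$$

**Outside the ball of radius $\rho$.** Let $\varphi(z)=\sigma(\Lambda-|z|)$. From $\sigma(t)=1-\sigma(-t)$,
$$z\delta=|z|\sigma(-|z|)-|z|\sigma(-\operatorname{sgn}(z)z_{td})\le|z|\sigma(-|z|)-(-\ell z)_+\,\varphi(z').$$
The inequality uses (8) when $\ell z<0$, and drops a nonpositive term otherwise.

By the definitions of $\beta$ and $\nu$,
$$\mathbb E[(-\ell z)_+\varphi(z')]\ge\beta\nu\|w\|\,\mathbb E\varphi(z).$$
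Since $\sigma(-t)\le e^{-t}$ and $|z|\le\|w\|$,
$$|z|\sigma(-|z|)=\varphi(z)\,|z|\sigma(-|z|)\big(1+e^{|z|-\Lambda}\big)\le\varphi(z)\big(e^{-1}+\|w\|e^{-\Lambda}\big).$$
Finally, $e^{-\Lambda}\le e^{-3}/(2\rho)\le\beta\nu/20$. Combining these bounds,
$$\langle w,\bar g(w)\rangle\le-\Big(\tfrac{19}{20}\beta\nu\|w\|-e^{-1}\Big)\mathbb E\varphi(z)<0\qquad\text{for }\|w\|\ge\rho.\tag{9}$$

**Inside the ball of radius $B=\rho+\frac12$.** Here $\sigma'(z)\ge e^{-B}/4$, and (8) gives $\sigma'(z_{td})\le e^{B-\Lambda}$. Assumption 3.3 therefore holds on this ball, with $\theta\le4e^{2B-\Lambda}\le4e^{-2}<1$.

Let $w^*$ be the fixed point given by Theorem 3.5. By (1) with $w=0$ and by (9), $\|w^*\|<\rho$. Hence $\bar g(w^*)=0$, and Lemma 3.4 gives
$$\langle w-w^*,\bar g(w)\rangle\le-\tfrac12\mu\omega\|w-w^*\|^2\qquad\text{for }\|w\|\le B.\tag{10}$$

**A global Lyapunov function.** Choose a smooth $\chi$ with values in $[0,1]$ that equals 1 on $[0,\rho+\frac14]$ and 0 on $[B,\infty)$. Put
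$$V(w)=\chi(\|w\|)\,\|w-w^*\|^2+N(\|w\|-\rho)_+^2.$$
We check $\dot V$ on three regions.

- For $\|w\|\le\rho+\frac14$, (9) and (10) give $\dot V\le-\mu\omega\|w-w^*\|^2$.
- For $\|w\|\ge B$, (9) gives $\dot V<0$.
- On the compact annulus in between, the first term contributes a bounded amount. The second contributes at most $-cN$, with $c>0$, by (9). So $\dot V<0$ there for large $N$.

Compactness now gives (3). The function $V$ has a Lipschitz gradient and quadratic growth, so both parts of Lemma 4.2 apply.

**Distance to $\hat w$.** Pairing the likelihood equation with $\hat w$ gives $\mathbb E(-\ell\hat z)_+=\mathbb E[|\hat z|\sigma(-|\hat z|)]\le1/e$. Thus $\|\hat w\|\le1/(e\nu)\le\rho$.

On the ball of radius $\rho$, the logistic loss is strongly convex with modulus $\omega e^{-\rho}/4$. Since $\bar g(w^*)=0$, its gradient at $w^*$ equals $\mathbb E[x(\sigma(z^*_{td})-\mathbf 1_{\ell=1})]$. By (8), this has norm at most $e^{\rho-\Lambda}$. Dividing by the modulus gives the stated bound. ∎

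### A.6 Proof for Corollary 4.5

For the sigmoid, take $m=e^{-B}/4$ and $M=1/4$. The first inequality in (8) allows $M_{td}=e^{\gamma B-(1-\gamma)R}$.

For the softmax with output $p$, the quadratic form of $f'$ at a vector $v$ with sum zero is $\operatorname{Var}_p(v)$. For every index $j$,
$$\min_ip_i\,|v|^2\le\operatorname{Var}_p(v)\le\sum_{i\ne j}p_i(v_i-v_j)^2\le2(1-p_j)|v|^2.$$
So we may take $m=e^{-B}/K$ and $M=2$. In the target, the true class leads every other class by at least $(1-\gamma)R-\gamma B$. Taking $j$ to be that class allows $M_{td}=2Ke^{\gamma B-(1-\gamma)R}$.

In both cases the hypothesis gives $M_{td}\le m$, so $\theta\le\gamma$. ∎

### A.7 Proof for Proposition 5.1

Choose an odd $C^1$ link with $1/L\le f'\le L$, with $f'(0)=1/L$, and with $f'=L$ outside $[-1,1]$. Let $u=\pm R$ with $(1-\gamma)R>1$.

The reward is symmetric and $|r|>1$. Thus $\bar g(w)=\mathbb Ef(r+\gamma w)-f(w)$ satisfies $\bar g(0)=0$ and $\bar g'(0)=\gamma L-1/L>0$. To the right of $0$, either $\bar g$ vanishes again or the endpoint satisfies (1). The same holds to the left. ∎

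### A.8 Proof for Theorem 5.2

For an affine link, Theorem 3.5 applies with $m=M=M_{td}$ and $\mathcal W=\mathbb R^d$. For an exponential link, multiply $w$ and $u$ by $\lambda$ and use Theorem 4.3(1).

Now suppose that $f$ is neither, which means that $f''/f'$ is not constant. Put $\psi=1/f'$.

**Step 1: a nonconstant ratio.** For $h\ne0$ and $p\in(0,1)$, define
$$Q(t)=\frac{p\,\psi(t+h)-\psi(t+ph)+(1-p)\psi(t)}{p^2\psi(t+h)+\psi(t+ph)+(1-p)^2\psi(t)}.$$
This function is bounded. We claim that it is nonconstant for some $h$ and $p$.

Otherwise, letting $p\to0$ in $2Q/p$ gives
$$\psi(t+h)-\psi(t)-h\psi'(t)=k(h)\psi(t)$$
for a function $k$ that does not depend on $t$. The case $h=1$ shows inductively that $\psi$ is smooth, and then so is $k$. Differentiating in $h$ at $0$ gives $\psi''=k''(0)\psi$ and $\psi'''=k'''(0)\psi$. Hence $k''(0)\psi'=k'''(0)\psi$.

If $k''(0)\ne0$, then $\psi'/\psi$ is constant. If $k''(0)=0$, then $\psi$ is affine and positive on $\mathbb R$, hence constant. Both cases contradict the assumption, because $\psi'/\psi=-f''/f'$. Fix $h$ and $p$ with $Q$ nonconstant.

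**Step 2: the dataset.** Let
$$\zeta=(t_*+h,\ t_*+ph,\ t_*),\qquad q=(p,-1,1-p),\qquad \eta=\pm q.$$
The vector $q$ is orthogonal to $\mathbf 1$ and to $\zeta$. Let $\zeta^0$ be $\zeta$ minus its mean, and use features proportional to $\tilde x(s)=(1,\zeta^0_s)$. Set
$$u=\zeta+\epsilon\eta,\qquad\gamma=1-\epsilon\lambda.$$
The sign of $\eta$, the shift $t_*$ and the number $\lambda>0$ are chosen in Step 3.

Every logit vector in the model has the form $z=\zeta+t\mathbf 1+\epsilon\tau\zeta^0$ for a unique pair $(t,\tau)$. Uniformly on compact sets of such pairs, as $\epsilon\to0$,
$$\mathbb E[\delta\,|\,s]=\epsilon f'(\zeta_s+t)\big(\eta_s-\lambda t-\tau\zeta_s^0\big)+o(\epsilon).$$
Let $H(t)=\mathbb E[f'(\zeta+t)\tilde x\tilde x^\top]$. Let $\iota(t)$ and $\varsigma(t)$ be the intercept and slope of the least squares fit of $\eta$ on $\tilde x$ with weights $f'(\zeta_s+t)$. Then
$$\epsilon^{-1}H(t)^{-1}\mathbb E[\delta\tilde x]\ \longrightarrow\ \big(\iota(t)-\lambda t,\ \varsigma(t)-\tau\big).\tag{11}$$

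By the normal equations, the residual of this fit is proportional to $q_s\psi(\zeta_s+t)$. Its inner product with $q$ is $\pm\|q\|^2$, and its mean is $-\iota(t)$. Therefore
$$\iota(t)=F(t_*+t),\qquad F:=\mp\tfrac13\|q\|^2Q.$$

**Step 3: three zeros.** Choose the sign so that $F(t_1)<F(t_2)$ for some $t_1<t_2$. Choose $\lambda>0$ and $t_*$ so that the line $\lambda(\cdot-t_*)$ lies above $F$ at $t_1$ and below $F$ at $t_2$. Since $F$ is bounded, $\iota(t)-\lambda t$ takes the strict signs $+,-,+,-$ at four increasing values of $t$.

Consider the three rectangles between consecutive values, with $|\tau|\le N$ for large $N$. On each rectangle, the first component of the limit in (11) has opposite strict signs on the two vertical sides. The second has opposite strict signs on the two horizontal sides.

These signs persist for all small $\epsilon>0$. The Poincaré–Miranda theorem states that a continuous map with this sign pattern has a zero in the rectangle. The strict signs place each zero in the interior, so $\bar g$ has three distinct zeros. ∎
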